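# How Many Quadratic Assignment Instances Have a Chen–Soh Exactness Certificate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Soh gave linear inequalities that certify exactness of the standard semidefinite relaxation of the Quadratic Assignment Problem. In their experiments, these cover over 99% of the exact pairs of six-vertex graphs. We determine how much they cover as $n\to\infty$, for symmetric matrices with zero diagonal. Let $N=\binom n2$. Among the $4^N$ pairs of labelled graphs, $(3+o(1))^N$ are certified, a rate already attained by pairs in which one graph contains the other. The relaxation is exact on at least $(3+c)^N$ pairs, for an absolute constant $c>0$. For entries in $[0,1]$, the certified instances have volume $(\log^* n)^{-\Theta(n^2)}$, while the exact instances have volume $\exp(-\Theta(n^2))$. In both settings, the certified share of the exact instances tends to zero. We also show that the largest entrywise perturbation radius the certificate can provide, over all matrices with entries in $[0,1]$, is $(\log^* n)^{-\Theta(1)}$. The upper bounds for the certificate also hold for the Adams–Johnson linear relaxation.

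*Keywords*: Graph matching, semidefinite relaxation, regularity lemma, asymptotic enumeration

## 1 Introduction

Consider two weighted graphs on the vertex set $[n]$, with weight matrices $A$ and $B$. The quadratic assignment problem (QAP) asks for the relabelling that aligns them best:
$$\max_{\sigma}\ \sum_{i,j}A_{ij}B_{\sigma(i)\sigma(j)}.\tag{1}$$
Throughout, $A$ and $B$ are symmetric with zero diagonal. We also view them as vectors in $\mathbb R^N$, $N=\binom n2$, indexed by the edges $e=\{i,j\}$ of the complete graph, and we write $A\cdot B=\sum_eA_eB_e$. Chen and Soh [4] work with a minimum, so our pair $(A,B)$ is their pair $(A,-B)$.

### 1.1 Semidefinite and Linear Relaxations

Let $\mathrm{DS}(n)$ be the set of doubly stochastic matrices. Introduce $X\in\mathrm{DS}(n)$ and a symmetric $n^2\times n^2$ matrix $Y$, where $Y_{ik,jl}$ stands for $X_{ik}X_{jl}$. The *Adams–Johnson relaxation* [1] maximizes $\sum A_{ij}B_{kl}Y_{ik,jl}$ subject to
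$$\begin{gathered}Y\ge0,\qquad \sum_{l'}Y_{ik,jl'}=\sum_{j'}Y_{ik,j'l}=X_{ik}\quad\text{for all }i,j,k,l,\\ Y_{ik,jl}=0\quad\text{if exactly one of }i=j,\ k=l\text{ holds.}\end{gathered}\tag{2}$$
The *semidefinite relaxation* [18] adds the constraint
$$Y\succeq \mathrm{vec}(X)\,\mathrm{vec}(X)^T.\tag{3}$$
By [4, Appendix A], this is the relaxation studied by Chen and Soh. We call $(A,B)$ *exact* if its semidefinite value equals (1), and *LP-exact* if its Adams–Johnson value does.

### 1.2 The Certificate

A *certificate* for $(A,B)$ is a family of vectors $u^e,v^e\in\mathbb R^n$ that satisfies the following requirements, where $e=\{i,j\}$ and $f=\{k,l\}$.

1. $u^e_k+u^e_l+v^f_i+v^f_j\ge A_eB_f$ for all $e,f$.
2. Equality holds when $e=f$.
3. $\sum_e\big(u^e_{\sigma(i)}+u^e_{\sigma(j)}+v^e_{\sigma^{-1}(i)}+v^e_{\sigma^{-1}(j)}\big)\le A\cdot B$ for all permutations $\sigma$.

Theorem 3.1 of [4] states that a certificate makes the identity optimal for the semidefinite relaxation. The vectors there are indexed by ordered pairs. For our matrices the two forms are equivalent: one averages the vectors for $(i,j)$ and $(j,i)$, and replaces those for $(i,i)$ by zero.

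We call $(A,B)$ *certified* if it has a certificate after some relabelling of $B$. Proposition 5.1 below gives the first of the implications
$$\text{certified}\ \Longrightarrow\ \text{LP-exact}\ \Longrightarrow\ \text{exact}.$$

Chen and Soh ask that exactness conditions account for most exact instances. They report certificates for 11,480 of the 11,572 exact pairs of six-vertex graphs [4, Table 1]. This paper determines what happens to that ratio for large $n$.

## 2 Our Contributions and Related Work

### 2.1 Our Contributions

We find the exact exponential growth rate of the number of certified graph pairs. It equals the rate of the subgraph family in [4, Theorem 4.2], so no other choice of the vectors $u^e,v^e$ improves on that family at this scale. We then construct exponentially more pairs on which the semidefinite relaxation is exact. For weighted instances, we determine the volumes of both sets up to constant factors in the exponent.

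These results are asymptotic. The proofs require extremely large $n$, so they do not conflict with the experiments in [4]. We do not determine the precise growth rate of the exact pairs.

### 2.2 Related Work

**Exactness conditions.** The closest work is [4]. Its subgraph theorem supplies $3^N$ certified graph pairs. We know of no earlier lower bound with a larger base for the exact pairs, and no earlier matching upper bound for the certified ones. Aflalo, Bronstein and Kimmel [2] and Ling [11] give spectral conditions for nearly isomorphic inputs. Massoulié et al. [13] locate the noise threshold of the Birkhoff relaxation in a Gaussian model, up to logarithms. Guarantees at small noise cannot by themselves beat the base $3$: only $(2+O(\delta\log(1/\delta)))^N$ graph pairs are within $\delta N$ edge changes of being isomorphic.

**Exactness regions.** Cifuentes, Harris and Sturmfels [6] study the geometry of the set of objectives for which a semidefinite relaxation is exact. Burer and Ye [3] and X. Chen [5] estimate the probability of exactness for other random quadratic programs.

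**Regularity.** Our upper bound combines Szemerédi's energy increment argument [16] with an approximate version of the passage from equitable partitions to fractional automorphisms [15]. It needs only the degree form of regularity, which Garbe and Hladký [7] showed still requires tower-type bounds. Our matching construction borrows the idea of exponentially growing partitions from Gowers [8] and from [7].

**Rigidity.** Mančinska, Roberson and Varvitsiotis [12] showed that doubly nonnegative isomorphisms respect coherent algebras. The product rule (10) below is a quantitative form of part of that fact. Robust asymmetry of graphs was studied by O'Donnell, Wright, Wu and Zhou [14]. We use Kassabov's expanders [10] to obtain a version that the semidefinite relaxation can verify.

## 3 Main Results

From here on, $n$ is sufficiently large. We write $\log^*n$ for the number of applications of $\log_2$ needed to bring $n$ down to at most $1$.

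**Theorem 3.1.** *Among the $4^N$ pairs $(A,B)\in\{0,1\}^N\times\{0,1\}^N$:*

1. *The number of certified pairs is $(3+o(1))^N$, and so is the number of LP-exact pairs.*
2. *The number of exact pairs lies between $(3+c)^N$ and $(4-c)^N$, for an absolute constant $c>0$.*

The proportion of exact pairs that are certified is therefore $\exp(-\Theta(n^2))$. The same holds for unordered pairs of isomorphism classes, as counted in [4], since this changes each count by a factor of at most $2(n!)^2$.

**Theorem 3.2.** *In the cube $[0,1]^N\times[0,1]^N$:*

1. *The certified pairs have volume between $(\log^*n)^{-39N}$ and $(\log^*n)^{-N/13}$, and so do the LP-exact pairs.*
2. *The exact pairs have volume $\exp(-\Theta(n^2))$.*

The upper bounds for certified pairs come from one deterministic fact: if the identity solves the linear relaxation, then $A+B$ nearly determines $A-B$.

**Theorem 3.3.** *Let $\varepsilon_n=c_1(\log^*n)^{-1/12}$, for a suitable absolute constant $c_1$. For every $C\in[0,1]^N$ there is a subspace $\mathcal V_C\subseteq\mathbb R^N$ of dimension at most $n$ with the following property. If the identity is optimal for the Adams–Johnson relaxation of $(C+\Delta,C-\Delta)$, then $\Delta$ lies within Euclidean distance $\varepsilon_n\sqrt N$ of $\mathcal V_C$.*

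This explains the base $3$, since the sum of two adjacency matrices takes three values on each edge. The next result shows that the iterated logarithm is necessary.

**Theorem 3.4.** *There is an absolute constant $c_2>0$ such that, for some $C\in[0,1]^N$, every pair with $\|A-C\|_\infty,\|B-C\|_\infty\le c_2(\log^*n)^{-19}$ has a certificate.*

All four theorems are proved in Section 5.

## 4 Consequences for Specific Families of Matrices

### 4.1 Perturbation Model

The pairs $(C+\Delta,C-\Delta)$ form the perturbation model of [4, Theorem 4.1]. For $C\in[0,1]^N$, that theorem covers the whole box $\|\Delta\|_\infty\le r$ only when $r=O(n^{-2})$, because two entries of $C$ must be that close.

Let $r_n$ be the supremum of those $r$ for which some $C\in[0,1]^N$ has a certificate throughout the box.

**Theorem 4.1.** *One has $c_2(\log^*n)^{-19}\le r_n\le2c_1(\log^*n)^{-1/12}$.*

*Proof.* Theorem 3.4 gives the lower bound. For the upper bound, draw $\Delta$ uniformly from $\{\pm r\}^N$. Its expected squared distance to $\mathcal V_C$ is at least $r^2(N-n)\ge r^2N/4$. Theorem 3.3 then forces $r\le2\varepsilon_n$. ∎

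### 4.2 Comonotone Matrices

Call $(A,B)$ *comonotone* if $(A_e-A_f)(B_e-B_f)\ge0$ for all $e,f$. This is Krushevski's condition, and [4, Theorem 4.3] obtains a certificate under a stronger hypothesis. Comonotonicity is in fact enough, and it accounts for the full growth rate of the certified pairs.

**Theorem 4.2.** *Every comonotone pair has a certificate. For fixed $b\ge2$, among pairs with entries in $\{0,\frac1{b-1},\dots,1\}$, at least $(2b-1)^N$ are comonotone and at most $(2b-1+o(1))^N$ are LP-exact.*

*Proof.* Let $(A,B)$ be comonotone. Birkhoff's theorem and the rearrangement inequality give $A\cdot yB\le A\cdot B$ for every $y\in\mathrm{DS}(N)$, so Proposition 5.1 yields a certificate. The $(2b-1)^N$ pairs with $B_e-A_e\in\{0,\frac1{b-1}\}$ for all $e$ are comonotone.

For the upper bound, at the cost of a factor $n!$, count only the pairs for which the identity is optimal. Put $C=(A+B)/2$ and $\Delta=(A-B)/2$. There are $(2b-1)^N$ choices of $C$. Fix one, and take an $\varepsilon_n\sqrt N$-net of the ball of radius $\sqrt N$ in $\mathcal V_C$. Since $\|\Delta\|_2\le\sqrt N$, Theorem 3.3 shows that
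$$\text{the possible }\Delta\text{ lie in at most }(3/\varepsilon_n)^n\text{ balls of radius }2\varepsilon_n\sqrt N.\tag{4}$$
Two possible values of $\Delta$ differ by a multiple of $1/(b-1)$ in each coordinate. Within one ball they therefore differ in at most $16b^2\varepsilon_n^2N=o(N)$ coordinates. So each ball contains at most $\exp(o(N))$ of them. ∎

## 5 Proof of Main Results

We write $E$ for an all-ones matrix and $\|\cdot\|$ for the spectral norm. For $U,V\subseteq[n]$, put
$$X(U,V)=\sum_{i\in U,\,k\in V}X_{ik},\qquad\tau_U=\sum_{i\in U}(1-X_{ii}),\qquad\tau=\tau_{[n]}.$$
Double stochasticity gives $X(U,U^c)=X(U^c,U)$.

### 5.1 Duality

The *edge program* maximizes $A\cdot yB$ over $X\in\mathrm{DS}(n)$ and nonnegative $y\in\mathbb R^{N\times N}$, subject to
$$\sum_{f\ni k}y_{\{i,j\},f}=X_{ik}+X_{jk},\qquad\sum_{e\ni i}y_{e,\{k,l\}}=X_{ik}+X_{il}.\tag{5}$$
These are the usual equations for the symmetric QAP; see [9]. They imply that $y$ is doubly stochastic.

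Every solution of (2) gives a solution of (5) through
$$y_{\{i,j\},\{k,l\}}=Y_{ik,jl}+Y_{il,jk},$$
and the objective value of $Y$ is $2A\cdot yB$. Whenever $Y$ is given, $y$ denotes this matrix.

**Proposition 5.1.** *A pair has a certificate if and only if $(X,y)=(I,I)$ is optimal for the edge program.*

*Proof.* Given vectors $u^e,v^f$, define
$$L(X)=\sum_{e=\{i,j\}}\sum_ku^e_k(X_{ik}+X_{jk})+\sum_{f=\{k,l\}}\sum_iv^f_i(X_{ik}+X_{il}).$$
By Birkhoff's theorem, Requirement 3 says that $L\le A\cdot B$ on $\mathrm{DS}(n)$. Requirement 1 and (5) give $A\cdot yB\le L(X)$. So a certificate makes $(I,I)$ optimal.

Conversely, suppose that $(I,I)$ is optimal. Linear programming duality gives multipliers for (5) such that
$$\max_{X\in\mathrm{DS}(n),\ y\ge0}\Big[L(X)+\sum_{e,f}y_{ef}\big(A_eB_f-u^e_k-u^e_l-v^f_i-v^f_j\big)\Big]=A\cdot B.$$
Finiteness of the maximum gives Requirement 1, and taking $y=0$ gives Requirement 3. Requirement 3 at the identity then forces Requirement 2. ∎

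Say that $(A,B)$ has *margin* $\gamma$ for a relaxation if $A\cdot(I-y)B\ge\gamma n\tau$ at each of its feasible points.

**Lemma 5.2.** *Suppose that $A,B\in[0,1]^N$ have margin $\gamma\in(0,1]$ for the edge program or for the semidefinite relaxation. Then the identity is optimal, in the same relaxation, for every pair within entrywise distance $\gamma/6$ of $(A,B)$.*

*Proof.* Every edge other than $e=\{i,j\}$ has an endpoint outside $e$. Hence
$$1-y_{ee}\le\sum_{k\notin e}(X_{ik}+X_{jk})\le(1-X_{ii})+(1-X_{jj}).\tag{6}$$
The absolute values of the entries of $I-y$ thus sum to at most $2n\tau$. The perturbation changes each product $A_eB_f$ by at most $\gamma/2$. ∎

### 5.2 Proof of Theorem 3.3

We construct a feasible point of low rank that nearly preserves a given edge colouring.

**Lemma 5.3.** *Let $q\ge2$ and $0<\eta\le1/(60q)$. Suppose that $\log^*n\ge c_0\eta^{-4}$, where $c_0$ is a large absolute constant. For every colouring $\chi$ of the edges by $[q]$, there is a solution of (2) such that $y$ is symmetric, has rank at most $n$, and satisfies*
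$$\sum_{\chi(e)\ne\chi(f)}y_{ef}\le60q\eta N.$$

*Proof.* **[A partition with nearly regular degrees]:** Let $g(i,j)\in\mathbb R^q$ be the standard basis vector indexed by $\chi(\{i,j\})$, and let $g(i,i)=0$. Give $[n]^2$ the uniform probability measure. For partitions $\mathcal P,\mathcal Q$ of $[n]$, let $g_{\mathcal P,\mathcal Q}$ be the conditional expectation of $g$ on their product. Let $\mathcal O$ be the partition into singletons.

Start with a partition $\mathcal P_0$ into $\lceil1/\eta\rceil$ classes whose sizes differ by at most one. Obtain $\mathcal P_{t+1}$ by splitting the classes of $\mathcal P_t$ according to the function $g_{\mathcal O,\mathcal P_t}(i,\cdot)$, with all coordinates rounded down to multiples of $\eta^2/q$. Then
$$\|g_{\mathcal O,\mathcal P_t}-g_{\mathcal P_{t+1},\mathcal P_t}\|_{L^2}\le\eta^2.$$
The energies $\|g_{\mathcal P_t,\mathcal P_t}\|_{L^2}^2$ are nondecreasing and lie in $[0,1]$. So for some $t\le\eta^{-4}$, the next increment is at most $\eta^4$. By Pythagoras, this increment bounds $\|g_{\mathcal P_{t+1},\mathcal P_t}-g_{\mathcal P_t,\mathcal P_t}\|_{L^2}^2$. Thus $\mathcal P=\mathcal P_t$ satisfies
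$$\|g_{\mathcal O,\mathcal P}-g_{\mathcal P,\mathcal P}\|_{L^2}\le2\eta^2.\tag{7}$$

One refinement turns $K\ge1/\eta$ classes into at most $K(K^3+1)^{K^2}\le2^{2^K}$ classes. The hypothesis on $n$ therefore gives $|\mathcal P|\le\log_2n$. At most $\eta N$ edges lie inside classes.

Call $i\in U$ *atypical for $V$*, where $U,V\in\mathcal P$, if the densities of some colour on $\{i\}\times V$ and on $U\times V$ differ by more than $\eta$. By (7), at most $4\eta^2n^2$ pairs $(i,j)$ have $i$ atypical for the class of $j$. Call a pair of distinct classes *bad* if more than an $\eta$ fraction of one class is atypical for the other. At most $4\eta n^2\le10\eta N$ edges run between bad pairs.

**[Making the degrees exactly regular]:** For each pair of distinct classes $U,V$, we define functions $\alpha_s\ge0$ on the edges between them, for $s\in[q]$. They will satisfy $\sum_s\alpha_s=1$, and each $\alpha_s$ will have the same average $w_s>0$ on every row and column of $U\times V$.

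For a bad pair, take $\alpha_s=w_s=1/q$. Otherwise, delete the atypical vertices to get $U'\subseteq U$ and $V'\subseteq V$. Let $r_s(i)$, $r_s'(j)$ and $\bar r_s$ be the densities of colour $s$ on $\{i\}\times V'$, on $U'\times\{j\}$ and on $U'\times V'$. For $i\in U'$ and $j\in V'$, each is within $2\eta$ of the density on $U\times V$. Put $\beta=8q\eta$, and on $U'\times V'$ set
$$\alpha_s(i,j)=(1-\beta)\big(g_s(i,j)-r_s(i)-r_s'(j)+2\bar r_s\big)+\beta/q.$$
On the rest of $U\times V$, set $\alpha_s$ equal to $w_s:=(1-\beta)\bar r_s+\beta/q$.

The required sums and averages follow directly. Nonnegativity holds because $|r_s(i)+r_s'(j)-2\bar r_s|\le8\eta=\beta/q$. Also, $\alpha_{\chi(e)}(e)\ge1-16q\eta$ on $U'\times V'$. Summing over all edges between distinct classes gives
$$\sum_e\big(1-\alpha_{\chi(e)}(e)\big)\le(10+2+16q)\eta N\le28q\eta N.\tag{8}$$

**[The feasible point]:** Put $X_{ik}=1/|U|$ when $i,k$ lie in the same class $U$. For $i,j,k,l\in U$, let $Y_{ik,jl}$ be the probability that a uniform permutation of $U$ sends $i$ to $k$ and $j$ to $l$. For $i,k\in U$ and $j,l\in V\ne U$, put
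$$Y_{ik,jl}=\frac1{|U||V|}\sum_s\frac{\alpha_s(i,j)\,\alpha_s(k,l)}{w_s}.$$
All other entries are zero. Summing the last expression over $l$ or over $j$ gives $1/|U|$, so (2) holds.

The matrix $y$ is symmetric and block diagonal, with one block for each unordered pair of classes, possibly equal. Each block has rank at most $q$. Hence $\operatorname{rank}y\le q|\mathcal P|^2\le(\log_2n)^3\le n$.

If $\chi(e)\ne\chi(f)$, then every $s$ differs from one of these two colours. So the edges between classes contribute at most twice (8) to the sum in the lemma. The edges inside classes contribute at most $\eta N$. ∎

*Proof of Theorem 3.3.* Write $\varepsilon=\varepsilon_n$, $q=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon^2/(60q)$. Since $\eta^{-4}=O(\varepsilon^{-12})$, Lemma 5.3 applies when $c_1$ is large enough. Divide $[0,1]$ into $q$ equal intervals, and colour $e$ by the interval containing $C_e$. The resulting $y$ satisfies
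$$C\cdot(I-y)C=\tfrac12\sum_{e,f}y_{ef}(C_e-C_f)^2\le\varepsilon^2N.$$
Let $\mathcal V_C$ be the range of $y$. If the identity is optimal, then the symmetry of $y$ gives
$$0\le(C+\Delta)\cdot(I-y)(C-\Delta)=C\cdot(I-y)C-\Delta\cdot(I-y)\Delta.$$
All eigenvalues of $y$ are at most one, so $\Delta\cdot(I-y)\Delta\ge\operatorname{dist}(\Delta,\mathcal V_C)^2$. ∎

### 5.3 Proof of Theorem 3.4

We arrange the vertices in a cycle of parts. If a feasible point preserves a partition of one part, the edge weights force it to preserve an exponentially finer partition of the next.

**[The partitions]:** Let $T=2\log^*n+2$, $\theta=1/(4T)$ and $q=\theta^{-3}$. Split $[n]$ into parts $U_1,\dots,U_T$ whose sizes differ by at most one, and read their indices modulo $T$. The smallest size $u$ is at least $n/(2T)$. Define
$$K_1=1,\qquad K_2=q,\qquad K_{t+1}=\min\{|U_{t+1}|,\lfloor2^{\theta K_t}\rfloor\}\quad(t\ge2).$$
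For $1\le t\le2T-1$, let $\mathcal P_t$ partition $U_t$ into $K_t$ cells whose sizes differ by at most one.

For $K\ge q$ we have $\lfloor2^{\theta K}\rfloor\ge\lfloor2^{K^{2/3}}\rfloor\ge K^{3/2}$. Hence $K_{t+2}\ge2^{K_t}$ until the cells become singletons, and they remain singletons afterwards. By the choice of $T$, all of $\mathcal P_T,\dots,\mathcal P_{2T-1}$ consist of singletons.

**[The matrix]:** For each $t$ there are $K_{t+1}$ words in $[q]^{K_t}$, any two of which agree in at most $\theta K_t$ positions. For $t=1$, take all $q$ words. For $t\ge2$, choose the words greedily. This works because the fraction of $[q]^K$ that agrees with a given word in at least $a=\lceil\theta K\rceil$ positions is at most
$$\binom Kaq^{-a}\le\Big(\frac3{\theta q}\Big)^a\le2^{-\theta K}.$$

Index the words by the cells of $\mathcal P_{t+1}$ and the positions by the cells of $\mathcal P_t$. For $1\le t\le2T-2$, this gives a function $\chi_t:U_{t+1}\times U_t\to[q]$ that depends only on the cells of its arguments. If $i,k$ lie in different cells of $\mathcal P_{t+1}$, then $\chi_t(i,j)\ne\chi_t(k,j)$ for at least $(1-2\theta)|U_t|$ vertices $j$.

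Label each edge by the unordered pair of parts containing its endpoints, together with the values of the at most two functions $\chi_t$ defined on it. There are at most $Q=T^2q^2$ labels. Assign distinct multiples of $1/Q$ in $[0,1]$ to the labels, and let $C$ be the resulting matrix.

**[The margin]:** Let $(X,y)$ be feasible for the edge program. Put
$$D=\sum_{C_e\ne C_f}y_{ef},\qquad\ell=\sum_{a=1}^TX(U_a,U_a^c).$$
Sum the first equation of (5) over $\{i,j\}\subseteq U_a$, over $k\notin U_a$, and over $a$. Each $y_{ef}$ that occurs has $C_e\ne C_f$ and occurs at most twice. Thus $(u-1)\ell\le2D$, so $\ell\le4D/u$.

Let $|U_t|\mu_t$ be the sum of $X_{ik}$ over $i,k\in U_t$ in different cells of $\mathcal P_t$. Note that $\mu_1=0$. Fix $t\le2T-2$, write $U=U_{t+1}$ and $V=U_t$, and consider
$$\Sigma=\sum_{\substack{i,k\in U,\ j\in V\\\chi_t(i,j)\ne\chi_t(k,j)}}\ \sum_{l\ne k}y_{\{i,j\},\{k,l\}}.$$
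By (5), the inner sum is at least $X_{ik}$. Hence $\Sigma\ge(1-2\theta)|U||V|\mu_{t+1}$.

The terms whose two edges have different labels contribute at most $2D$. In every other term, $l\in V$ and $\chi_t(k,l)=\chi_t(i,j)\ne\chi_t(k,j)$. So $j$ and $l$ lie in different cells of $\mathcal P_t$, which we write as $j\not\sim l$. Summing over $k$ with (5), these terms contribute at most
$$\sum_{i\in U}\ \sum_{j\not\sim l}(X_{jl}+X_{il})\le|U||V|\mu_t+|V|\ell.$$
It follows that
$$(1-2\theta)\mu_{t+1}\le\mu_t+6D/u^2.$$
Since $(1-2\theta)^{-2T}\le4$, we get $\mu_t\le48TD/u^2$ for all $t$. The singleton partitions cover all $T$ parts, so
$$\tau=\ell+\sum_{t=T}^{2T-1}|U_t|\mu_t\le200\,T^3D/n.$$

Finally, $C\cdot(I-y)C\ge D/(2Q^2)$. So $(C,C)$ has margin $1/(400T^3Q^2)=\Omega(T^{-19})$ for the edge program. Lemma 5.2 and Proposition 5.1 complete the proof. ∎

### 5.4 A Large Family of Exact Pairs

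The plan is to plant a rigid graph on about $\rho n$ vertices of a random subgraph pair. This costs $O(\rho^2N)$ in entropy. In return, the relaxation tolerates about $\rho^2N$ edges that violate the inclusion, and choosing them gains $\Omega(\rho^2\log(1/\rho)N)$. For small $\rho$, the gain is larger.

We use Kassabov's theorem [10, Theorem 3] in its equivalent spectral gap form. *There are absolute constants $d\ge1$ and $\kappa>0$ such that every symmetric group $\mathrm{Sym}(m)$ has elements $\pi_1,\dots,\pi_d$ with*
$$\sum_{s=1}^d\|\pi_s\xi-\xi\|_2^2\ge\kappa\|\xi-\bar\xi\|_2^2\tag{9}$$
*for each vector $\xi$ in each orthogonal representation. Here $\bar\xi$ is the projection of $\xi$ onto the invariant vectors.*

Let $(X,Y)$ satisfy (2) and (3). By (3), there is a Gaussian matrix $P$ with $\mathbb EP=X$ and $\mathbb EP_{ik}P_{jl}=Y_{ik,jl}$. By (2), $\mathbb EPP^T=\mathbb EP^TP=I$. Expanding both sides shows that every $n\times n$ matrix $M$ satisfies
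$$\mathcal D(M):=\sum_{i,j,k,l}(M_{ij}-M_{kl})^2Y_{ik,jl}=\mathbb E\|MP-PM\|_F^2.$$
The product rule for commutators then gives
$$\mathcal D(MM')^{1/2}\le\|M\|\,\mathcal D(M')^{1/2}+\|M'\|\,\mathcal D(M)^{1/2}.\tag{10}$$

**Lemma 5.4.** *There are absolute constants $\Lambda\in\mathbb N$ and $c_3$ with the following property. Let $m\ge4$ be a power of two with $\Lambda m\le n$. There is a graph $G$ on $[n]$, supported on $\Lambda m$ vertices, and a set $W_1$ of $m$ of these vertices, such that every solution of (2)–(3) satisfies*
$$\tau_{W_1}\le c_3\,\mathcal D(G)/m.$$

*Proof.* **[The graph]:** Let $F$ be an $m\times m$ Hadamard matrix. Let $\Pi_s$ be the matrix of $\pi_s$, and put $\Pi_0=I$. Take $L=d+3$ disjoint sets $W_1,\dots,W_L$ of size $m$. For $0\le s\le d$, join $W_1$ to $W_{3+s}$ with biadjacency matrix $(E+F)/2$, and join $W_2$ to $W_{3+s}$ with biadjacency matrix $(E+\Pi_sF)/2$.

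Take $L(L+1)m$ further vertices, and join all of $W_a$ to the first $a(L+1)m$ of them. Thus $\Lambda=L(L+2)$. The degree of a vertex in $W_a$ differs by at least $m$ from that of any vertex outside $W_a$.

**[The parts are preserved]:** Put $\lambda_a=X(W_a,W_a^c)$. By (2),
$$X_{ik}(\deg i-\deg k)=\sum_{j,l}(G_{ij}-G_{kl})Y_{ik,jl}.$$
Taking absolute values and summing gives $m\lambda_a\le\mathcal D(G)$.

Let $M_{a,b}$ equal $2G-E$ on $W_a\times W_b$ and zero elsewhere. The quadruples for which exactly one of $(i,j)$ and $(k,l)$ lies in $W_a\times W_b$ have total $Y$-mass at most $2m(\lambda_a+\lambda_b)$. Therefore
$$\mathcal D(M_{a,b})\le4\mathcal D(G)+2m(\lambda_a+\lambda_b)\le8\mathcal D(G).$$

**[The vertices of $W_1$ are fixed]:** The matrix
$$\widehat\Pi_s=m^{-2}M_{1,3}\,M_{3,2}\,M_{2,3+s}\,M_{3+s,1}$$
equals $\Pi_s$ on $W_1\times W_1$ and zero elsewhere. Each of the four factors has norm $\sqrt m$, so (10) gives $\mathcal D(\widehat\Pi_s)\le128\,\mathcal D(G)/m$.

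Let $P'$ be the $W_1\times W_1$ block of $P$ with its diagonal set to zero. Restricting the commutator to this block gives
$$\mathbb E\|\Pi_sP'\Pi_s^T-P'\|_F^2\le\mathcal D(\widehat\Pi_s).$$
Put $w=\mathbb E\|P'\|_F^2=\tau_{W_1}-\lambda_1$. The zero-diagonal matrices invariant under conjugation by $\mathrm{Sym}(m)$ are the multiples of $E-I$. By (2), $\mathbb E\langle E,P'\rangle^2\le mw$. So the projection of $P'$ onto the invariant matrices has expected squared norm at most $w/(m-1)\le w/2$.

Now (9) gives $\kappa w/2\le128d\,\mathcal D(G)/m$. Adding the bound on $\lambda_1$ proves the lemma. ∎

We next define a random pair. Fix $0<\rho\le1/2$ and $0<\delta\le1/4$. Choose a power of two $m$ with $\rho n/2<24\Lambda m\le\rho n$. Let $S$ be a set of $24\Lambda m$ vertices containing the support of $G$, and let $R=S^c$.

For $e\subseteq S$, set $A_e=B_e=1-G_e$. Independently for every other edge, let $(A_e,B_e)$ equal $(1,0)$ with probability $\delta$, and each of $(0,0),(0,1),(1,1)$ with probability $(1-\delta)/3$.

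**Proposition 5.5.** *There is an absolute constant $c_4\in(0,1]$ such that, for each fixed $\rho$ and for $\delta=c_4\rho^2/3$, this pair has margin $\delta$ for the semidefinite relaxation with probability $1-o(1)$.*

*Proof.* Let $A^0=\min(A,B)$ entrywise, and let $A^1=A-A^0$. Let $H$ be the adjacency matrix of the complement of $B$, and put $\Gamma=H-\mathbb EH$. On a random edge, $\mathbb EA^0_e\ge1/4$ and $\mathbb EH_e\ge1/3$. With probability $1-o(1)$, the following hold.

- (a) $\|\Gamma\|\le n^{0.9}$ and $\|\Gamma\mathbf 1_S\|_\infty\le n^{0.9}$.
- (b) For $(J,J')\in\{(R,W_1),(S,R)\}$ and all distinct $i,k\in J$, at least $|J'|/13$ vertices $j\in J'$ have $A^0_{ij}=H_{kj}=1$.
- (c) The graph $A^1$ has maximum degree at most $2\delta n$.

The spectral bound follows from $\mathbb E\operatorname{tr}\Gamma^4=O(n^3)$. The others follow from Hoeffding's inequality and a union bound.

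Fix such a pair and any solution of (2)–(3). Put
$$\nu=\sum A^0_{ij}H_{kl}Y_{ik,jl}=2A^0\cdot(I-y)B,\qquad\lambda=X(S,R).$$

**[The set $S$ is preserved]:** Let $Z_{kl}=\sum_{i,j\in S}Y_{ik,jl}$. The graph $G$ is supported in $S$ and has degrees at most $\Lambda m$, so
$$\langle G,E-Z\rangle=\sum_{(i,j)\notin S\times S}\ \sum_{k,l}G_{kl}Y_{ik,jl}\le2\Lambda m\lambda.\tag{11}$$
For distinct $i,j\in S$ we have $A^0_{ij}+G_{ij}=1$. Hence $\langle H,Z\rangle\le\nu+\langle G,E\rangle$, and (11) gives
$$\langle H-G,Z\rangle\le\nu+2\Lambda m\lambda.\tag{12}$$

We bound the left side from below by writing $H-G=(\mathbb EH-G)+\Gamma$. The first summand vanishes on $S\times S$ and on the diagonal, and is at least $1/3$ elsewhere. Thus
$$\langle\mathbb EH-G,Z\rangle\ge\tfrac13\sum_{k\in R}\sum_{l\ne k}Z_{kl}=\tfrac13(|S|-1)\lambda.$$

For the second summand, write $P^T\mathbf 1_S=\mathbf 1_S+\xi$, and take expectations over $P$. The $k$th coordinate of $P^T\mathbf 1_S$ has both its mean and its second moment equal to $X(S,\{k\})$. Therefore $\mathbb E\|\xi\|_2^2=\|\mathbb E\xi\|_1=2\lambda$. Since $\mathbf 1_S^T\Gamma\mathbf 1_S=0$, property (a) gives
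$$|\langle\Gamma,Z\rangle|=\big|\mathbb E[2\xi^T\Gamma\mathbf 1_S+\xi^T\Gamma\xi]\big|\le6n^{0.9}\lambda.$$
Substituting both estimates into (12) gives $\lambda\le\nu/(5\Lambda m)$ for large $n$.

**[All vertices are fixed]:** Split the next sum according to whether $(i,j)\in S\times S$. Since $G\le H$, inequality (11) yields
$$\mathcal D(G)=2\sum(1-G_{ij})G_{kl}Y_{ik,jl}\le2\nu+4\Lambda m\lambda\le3\nu.$$
Lemma 5.4 now gives $\tau_{W_1}\le3c_3\nu/m$.

For each $j$, the numbers $X_{ik}-Y_{ik,jj}$ are nonnegative, and their sum over $i,k$ is $n(1-X_{jj})$. So for both pairs $(J,J')$ in (b),
$$\nu\ge\sum_{\substack{i,k\in J\\i\ne k}}\ \sum_{j\in J'}A^0_{ij}H_{kj}Y_{ik,jj}\ge\frac{|J'|}{13}(\tau_J-\lambda)-n\tau_{J'}.$$
The pair $(R,W_1)$ gives $\tau_R=O(n\nu/m^2)$. As $|R|\ge n/2$, the pair $(S,R)$ then gives $\tau_S=O(n\nu/m^2)$. The implied constants are absolute, and $m\ge\rho n/(48\Lambda)$. Hence $\nu/2\ge c_4\rho^2n\tau$ for an absolute constant $c_4\in(0,1]$, which does not depend on $\delta$.

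**[The violating edges]:** We have $B_e=0$ on the edges of $A^1$. By (6) and (c),
$$A^1\cdot(I-y)B\ge-\sum_eA^1_e(1-y_{ee})\ge-2\delta n\tau.$$
Altogether, $A\cdot(I-y)B\ge(c_4\rho^2-2\delta)n\tau=\delta n\tau$. ∎

### 5.5 Proofs of Theorems 3.1 and 3.2

We need one more estimate, which uses a routine perturbation of the uniform distribution on permutations.

**Lemma 5.6.** *Let the $2N$ entries of $(A,B)$ be independent, and either all uniform on $\{0,1\}$ or all uniform on $[0,1]$. Then $(A,B)$ is exact with probability at most $\exp(-\Omega(n^2))$.*

*Proof.* Let $Y^0$ be the second moment matrix of a uniform permutation matrix, and let $X=E/n$. Then
$$Y^0-\mathrm{vec}(X)\mathrm{vec}(X)^T=\tfrac1{n-1}(I-E/n)\otimes(I-E/n).$$

Split $[n]$ into two nearly equal halves. Form $\tilde A$ by keeping only the two off-diagonal blocks of $A$ and centring the rows and columns of each. Then $\tilde A$ is symmetric with zero diagonal and entries in $[-2,2]$. It satisfies $\tilde A\mathbf 1=0$ and $\langle A,\tilde A\rangle=\|\tilde A\|_F^2$.

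The standard norm bound for matrices with independent, bounded, centred entries [17, Theorem 4.4.5] applies to these blocks of $A-E/2$. Together with the law of large numbers, it gives $\|\tilde A\|\le c_5\sqrt n$ and $\|\tilde A\|_F^2\ge n^2/30$ with probability $1-o(1)$. Define $\tilde B$ in the same way.

When these bounds hold for both matrices, the point
$$Y_{ik,jl}=Y^0_{ik,jl}+tn^{-2}\tilde A_{ij}\tilde B_{kl},\qquad t=\min\{1/4,c_5^{-2}\},$$
satisfies (2) and (3). Its value exceeds that of $Y^0$ by at least $tn^2/900$. The point $Y^0$ is always feasible and has expected value $N/2$. So the expected semidefinite value is at least $N/2+2c_6n^2$, for a constant $c_6>0$.

Changing one edge weight changes the value of any feasible point by at most $2$. By McDiarmid's inequality, the semidefinite value exceeds $N/2+c_6n^2$ except with probability $\exp(-\Omega(n^2))$. Each permutation has expected value $N/2$, so it reaches that level with probability $\exp(-\Omega(n^2))$. A union bound over the $n!$ permutations finishes the proof. ∎

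*Proof of Theorem 3.1.* Part 1 is Theorem 4.2 with $b=2$. The upper bound in Part 2 is Lemma 5.6.

For the lower bound, use the random pair of Proposition 5.5. It has $N'\ge(1-\rho^2)N$ independent edges. The entropy $h$ of each edge satisfies
$$\log3+\delta\log\frac1{3\delta}\le h\le\log4.$$
By the law of large numbers, with probability $1-o(1)$ the sampled pair is exact and has probability at most $\exp(-(h-o(1))N')$. So there are at least $\exp((h-o(1))N')$ exact pairs. Finally,
$$(1-\rho^2)h\ge\log3+\rho^2\Big(\frac{c_4}3\log\frac1{c_4\rho^2}-\log4\Big),$$
which exceeds $\log3$ when $\rho$ is a sufficiently small constant. ∎

*Proof of Theorem 3.2.* An entrywise ball of radius $r\le1$, centred in the cube, meets the cube in volume at least $r^{2N}$. Theorem 3.4 therefore gives the lower bound in Part 1. Proposition 5.5 and Lemma 5.2 give a ball of exact pairs with constant radius, which proves the lower bound in Part 2. The upper bound in Part 2 is Lemma 5.6.

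For the remaining bound, note that (4) holds for every $C\in[0,1]^N$. A Euclidean ball of radius $2\varepsilon_n\sqrt N$ in $\mathbb R^N$ has volume at most $(9\varepsilon_n)^N$. The map $(C,\Delta)\mapsto(C+\Delta,C-\Delta)$ multiplies volumes by $2^N$. By Fubini's theorem, the LP-exact pairs have volume at most
$$n!\,(3/\varepsilon_n)^n(18\varepsilon_n)^N\le(\log^*n)^{-N/13}$$
for large $n$. ∎
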